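# Exact Two-Index Formulations for Location-Arc Routing Problems, with Rounding that Preserves Set-Up Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two uncapacitated Location-Arc Routing Problems on an undirected graph with non-negative costs. One minimizes routing plus set-up costs, and the other minimizes routing costs with at most $p$ facilities. Fernández, Laporte and Rodríguez-Pereira proposed a two-index formulation for both. They left open how to impose one open facility per connected component without further variables. We show that their return-to-facility constraints, as stated, can cut off every optimal solution, and that their relaxation has integrality gap at least 2.

After a shortest-path simplification of the graph, we give an exact formulation that uses only edge and location variables and imposes this condition. Any point of its relaxation with routing cost $C$ and set-up cost $C'$ can be rounded in polynomial time to a solution of cost at most $\min\{\frac74C+C',\ 1.69\,C+\frac43C'\}$. Under the limit of $p$ facilities, the rounding respects the limit and has routing cost at most $\frac74C+11\Delta$, where $\Delta$ is the diameter of the graph. For this relaxation, an additive term of order $\Delta$ is unavoidable.

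**Key words:** Arc routing; location; two-index formulation; valid inequalities; integrality gap.

## 1 Introduction

In a Location-Arc Routing Problem (LARP), facilities are opened and closed routes based at them must traverse a given set of edges. Ghiani and Laporte [13] solved early uncapacitated cases exactly. Fernández, Laporte and Rodríguez-Pereira [11] studied six variants. Two of them are the MC-LARP, with set-up costs, and the MC-$p$-LARP, with at most $p$ facilities. For these two, their best-performing model is a two-index formulation based on return-to-facility constraints (RtFCs) and auxiliary linearization variables. Its validity is Proposition 3.8 of [11], whose manuscript version we follow. The authors note that they cannot express their optimality condition O5, one open facility per component, without additional variables.

Worst-case guarantees have mostly been studied for node routing, which is the special case where each client is a required edge of cost zero. Goemans and Williamson [14] obtained factor 2 with set-up costs. Carnes and Shmoys [5] gave a Lagrangian-preserving factor 2, which amounts to scaling only the routing cost, and derived factor 2 for $p$ facilities. Xu and Rodrigues [22] obtained $2-1/(2p)$.

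For fixed depots, Deppert, Kaul and Mnich [8] obtained $3/2+\varepsilon$ in time exponential in the number of depots, and showed that the subtour relaxation has gap 2. The best published polynomial-time factor that we know is $1+1/\sqrt2\approx1.707$, due to Zhao, Liu and Xiao [23]. It is measured against the optimum, not against a relaxation. Dahlmeier et al. [7] obtained $3/2$ for unit edge costs.

The purpose of this paper is to replace Proposition 3.8 of [11] by a correct and stronger statement, Theorem 3.3. Our contributions are as follows.

- We give an exact two-index formulation that imposes O5 and has no auxiliary variables. Its strength comes from a family of *route-counting inequalities*.
- We round its relaxation with factor $7/4$ on routing costs and factor 1 on set-up costs. This lowers the Lagrangian-preserving factor of [5] from 2 to $7/4$.
- For the MC-$p$-LARP we obtain factor $7/4$ plus a single additive term $11\Delta$, for every $p$, without exceeding $p$ facilities.
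- For the MC-LARP we bound the integrality gap by $1.69$. The resulting algorithm also improves on the factor of [23].

Several ideas are borrowed. We bound parity correction by half of a fractional solution, as in Wolsey [20], and repair deficient cuts with forest edges, as in [1, 21]. Labels, charging one label per route, and balancing against a doubled forest appear in [23]. Offsetting repair edges by savings in the forest appears in [7]. Deleting edges to correct parity comes from [17, 19]. Switching between solutions along a well-chosen part of a cycle comes from [4].

Section 2 defines the problems, and Section 3 presents the formulation and the main theorem. Section 4 gives the rounding algorithm, Section 5 treats the limit on the number of facilities, and Section 6 concludes.

## 2 Location-Arc Routing Problems

Let $G=(V,E)$ be a connected undirected graph with costs $c_e\ge0$ and a non-empty set $R$ of required edges. Let $D\subseteq V$ be a non-empty set of potential facilities, with set-up costs $f_d\ge0$. The components induced by $R$ have vertex sets $V_k$, $k\in K$. Put $V_R=\bigcup_kV_k$ and $D_0=D\setminus V_R$. We write $\delta(S)$ for the cut of $S$, and use the usual notation for sums, with $z(S)=\sum_{d\in S\cap D}z_d$.

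A *solution* consists of a multigraph $M\supseteq R$ formed from edges of $G$ and a set $D^*\subseteq D$ of open facilities. All degrees of $M$ are even, and every component containing a required edge meets $D^*$. The routes are Euler tours of these components.

**Definition 2.1** The MC-LARP is to minimize $c(M)+f(D^*)$. The MC-$p$-LARP is to minimize $c(M)$ subject to $|D^*|\le p$, where $p\ge1$.

Throughout, $G$ is *simplified*, in the following sense:

- $V=V_R\cup D$, and no edge joins two vertices of $D_0$.
- Every non-required edge is a shortest path between its ends.
- Any two vertices of $V_R$ are joined by a shortest path that stays in $V_R$.

Any instance can be simplified without changing its optimum. Replace the non-required edges by shortest-path edges for the pairs in $V_R\cup D$ with at least one end in $V_R$. Edges made redundant by paths through $V_R$ may then be dropped, so $G$ need not be complete. Let $\Delta$ be the largest distance between two vertices of $G$.

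### 2.1 Optimality conditions

A solution is *normal* if it satisfies the following conditions. The first two come from [11].

**N1:** No edge is traversed more than twice.

**N2 (condition O5):** Every open facility is visited, and every component of $M$ that has an edge contains exactly one open facility.

**N3:** A vertex of $D_0$ has degree 2 if it is open, and degree 0 otherwise.

**Proposition 2.2** *Any solution can be made normal in polynomial time without increasing its routing cost or opening a new facility.*

**Proof:** Discard the components without required edges. Keep one open facility in each remaining component and close all others.

Suppose N3 fails at $d$. Replace two consecutive edges $ud,dv$ of an Euler tour by a shortest $u$–$v$ path in $V_R$. No required vertex is separated from its facility. If components merge, close the surplus facilities. The total degree of $D_0$ decreases, so the process ends.

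Finally, remove pairs of copies of any edge used more than twice. ■

## 3 Mathematical programming formulations

As in [11], $x_e$ and $y_e$ indicate a first and a second traversal of $e$, and $z_d$ indicates that $d$ is open. We abbreviate $w=x+y$, $cw=\sum_ec_ew_e$ and $fz=\sum_df_dz_d$.

### 3.1 Return-to-facility constraints

Take $S\subset V\setminus D$ and $D'\subset D$ with $|D'|\ge2$. Let $H$ be a union of odd sets $H_d\subseteq\delta(S)\cap\delta(d)$, $d\in D'$. The RtFC of [11] reads
$$\Sigma+y(H)\ge x(H)-|H|+z(D').$$
Here $\Sigma$ has one term for each $e\in\delta(S)\setminus H$. This term is either $x_e-y_e$ or a variable $h_{ed}$ that linearizes $(1-z_d)(x_e-y_e)$. The formulation of [11] also contains the parity constraints (3) below and the connectivity constraints $w(\delta(S))\ge2(1-z(S))$.

**Proposition 3.1** *For both problems, the RtFCs can cut off every optimal solution. The relaxation of the two-index formulation of [11] has integrality gap at least 2 for the MC-LARP.*

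**Proof:** Take a cycle $v_1,\dots,v_6$ with unit costs, $R=\{v_1v_2,v_3v_4,v_5v_6\}$ and $D=\{v_1,v_3,v_5\}$. By parity, a solution with multiplicities at most 2 either traverses every edge once or uses doubled edges only.

In the first case we may assume by symmetry that $v_1$ is open. The RtFC with $S=\{v_2\}$, $D'=\{v_1,v_3\}$ and $H=\delta(v_2)$ then reads $0\ge z(D')$, and is violated. With $p=1$ the optimum is 6, while doubled solutions cost at least 10. With $f_d=5$ the two values are 11 and 15.

For the gap, take a path $v_0,\dots,v_m$ with unit costs, $D=\{v_0,v_m\}$ and $f=0$. Attach a required pendant edge of cost zero to each $v_i$. The optimum is $2(m-1)$.

Set $x=y=1$ on $R$, $x=y=\frac12$ on the path, $z=1$ and $h=0$. The parity constraints and RtFCs reduce to $|H|\ge1$ and $|H|\ge z(D')$. A non-empty set without a facility cuts a required edge or two path edges. The remaining constraints are immediate, and this point costs $m$. ■

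The first example arises because a route may return through a closed facility of $D'$. Dropping the RtFCs restores the optimal value, but it does not impose O5 or reduce the gap.

### 3.2 MILP formulation for MC-$p$-LARP and MC-LARP

Call $(U,W,S_1,\dots,S_{m-1})$ a *counting system* if the following hold:

- $U,S_1,\dots,S_{m-1}\subseteq V$ and $W\subseteq U\cap V_R$, with $|W|=m\ge1$.
- The incidence vectors of $W,S_1\cap W,\dots,S_{m-1}\cap W$ are linearly independent over the reals.

Let $P$ be the polytope in the variables $x,y,z$ defined by

$$0\le y\le x\le1,\qquad 0\le z\le1,\qquad x_e=1\quad(e\in R),\tag{1}$$

$$w(\delta(d))=2z_d\qquad d\in D_0,\tag{2}$$

$$(x-y)(\delta(S)\setminus H)+y(H)\ge x(H)-|H|+1\qquad S\subset V,\ H\subseteq\delta(S),\ |H|\text{ odd},\tag{3}$$

$$z_d+z_{d'}+x(I)\le|I|+1\qquad d\ne d'\in D,\ I\text{ the edge set of a }d\text{–}d'\text{ path},\tag{4}$$

$$w(\delta(U))+\sum_{i=1}^{m-1}w(\delta(S_i))+2z(U)\ge2m\qquad\text{for every counting system.}\tag{5}$$

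Let $P_p$ be the set of points of $P$ with $z(D)\le p$. The formulations minimize $cw+fz$ over the integer points of $P$, and $cw$ over those of $P_p$.

Constraints (4) adapt the usual path inequalities of graph partitioning [6] and are in the spirit of path elimination constraints [3]. We call (5) the *route-counting inequalities*. For $m=1$ they are the connectivity constraints. In general, each uncrossed cut $\delta(S_i)$ forces one more route to visit $W$, and each such route either leaves $U$ or has its facility in $U$.

**Proposition 3.2** *Suppose there are non-negative vectors $w^d$, $d\in D$, and non-negative numbers $a_{vd}$, $v\in V_R$, with*
$$\sum_dw^d=w,\qquad\sum_da_{vd}=1,\qquad a_{vd}\le z_d,\qquad w^d(\delta(S))\ge2a_{vd}\quad(v\in S,\ d\notin S).\tag{6}$$
*Then (5) holds.*

**Proof:** Fix $d$ and complement every $S_i$ that contains $d$. This preserves the cuts and the linear independence. A non-zero term of the determinant gives an ordering $v_0,\dots,v_{m-1}$ of $W$ with $v_i\in S_i$ for $i\ge1$. Hence $w^d(\delta(S_i))\ge2a_{v_id}$.

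Moreover, $w^d(\delta(U))\ge2a_{v_0d}$ if $d\notin U$, and $2z_d\ge2a_{v_0d}$ otherwise. These terms add up to at least $2\sum_{v\in W}a_{vd}$. Summing over $d$ gives (5). ■

**Theorem 3.3** *Let $G$ be simplified and $c,f\ge0$.*

*(a) The integer points of $P$ are exactly the normal solutions. The formulations are therefore valid for the MC-LARP and the MC-$p$-LARP, and they impose O5.*

*From any rational point $(x,y,z)\in P$ one can compute in polynomial time:*

*(b) a normal solution of total cost at most $\frac74\,cw+fz$;*

*(c) a normal solution of total cost at most $1.69\,cw+\frac43\,fz$;*

*(d) if $z(D)\le p$, a normal solution with at most $p$ facilities and routing cost at most $\frac74\,cw+11\Delta$.*

**Proof of (a):** A normal solution satisfies (1) and (2). It satisfies (3) because every cut contains an even number of edges traversed once. It satisfies (4) because open facilities lie in different components. It satisfies (6), and hence (5), if $w^d$ is the component of the open facility $d$ and $a_{vd}$ indicates membership in it.

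Conversely, an integer point has even degrees by (3), and satisfies N1 and N3 by (1) and (2). Each component with an edge meets $V_R$. Inequality (5), with $m=1$ and $U$ the vertex set of this component, gives it an open facility. Inequality (4) excludes a second one. Validity follows from Proposition 2.2. ■

Parts (b) and (c) are proved in Section 4, and part (d) in Section 5.

### 3.3 Separation of inequalities

Constraints (3) are separable in polynomial time [2]. Constraints (4) are separated by shortest paths with lengths $1-x_e$.

To treat (5), let $\lambda(u,v)$ be the minimum $u$–$v$ cut value under $w$. Put
$$\alpha(u,v)=\min\{1,\lambda(u,v)/2\},\qquad\alpha(v,v)=1.$$
For $0<\theta\le1$, the relation $\alpha(u,v)\ge\theta$ partitions $V_R$ into *$\theta$-classes*. Let $n_\theta(W)$ be the number of $\theta$-classes meeting $W\subseteq V_R$, and put
$$N(W)=\int_0^1n_\theta(W)\,d\theta.$$

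We use the Gomory–Hu theorem in the following form [15, 18]. For non-empty $W\subseteq V$, one can compute in polynomial time a tree on $W$ and a set $S_i\subseteq V$ for each tree edge $i$. The set $S_i\cap W$ is one side of the tree at $i$. For distinct $u,v\in W$, $\lambda(u,v)$ is the minimum of $w(\delta(S_i))$ along the tree path from $u$ to $v$. For $W\subseteq V_R$ this gives
$$N(W)=1+\sum_i\max\{0,\,1-\tfrac12w(\delta(S_i))\}.\tag{7}$$

**Proposition 3.4** *Let $w\ge0$ and let $U$ meet $V_R$. All inequalities (5) with this set $U$ hold if and only if*
$$N(U\cap V_R)\le L(U):=\tfrac12w(\delta(U))+z(U).\tag{8}$$
*They can be separated in polynomial time.*

**Proof:** Let $W$ contain one vertex of $U\cap V_R$ from each 1-class meeting $U$. The Gomory–Hu sets of $W$ give a counting system, since the subtrees of a rooted tree have independent incidence vectors. All their cuts have value below 2. By (7), the corresponding inequality is exactly (8).

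Conversely, consider any counting system for $U$. A set $S_i$ with $w(\delta(S_i))<2\theta$ splits no $\theta$-class. By independence, at most $n_\theta(W)-1$ of the sets have this property. Integrating over $\theta$ gives $\frac12\sum_iw(\delta(S_i))\ge m-N(W)$. Since $N(W)\le N(U\cap V_R)$, inequality (8) implies (5). ■

**Remark 3.1** We do not claim polynomial separation of (5) over all sets $U$, and it is not needed. The system (1)–(4), (6) is separable in polynomial time, so one can optimize over it, with or without $z(D)\le p$, by the ellipsoid method [16]. Its projection lies in $P$ and contains all normal solutions. Thus (b)–(d) yield polynomial-time algorithms with the same guarantees relative to every solution (with at most $p$ facilities, in the case of (d)).

## 4 Rounding algorithm

Fix $(x,y,z)\in P$. By Proposition 2.2, it suffices to construct solutions that need not be normal.

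If $e\in R\cap\delta(S)$, then (3) with $H=\{e\}$ gives $w(\delta(S))\ge2$. Hence each $V_k$ lies in a single 1-class. We treat the components $k\in K$ as *nodes*, and identify a set of nodes with the union of their vertex sets.

Let $E'$ be the set of edges between different nodes. The multigraph $G'=(K,E')$ is connected. For $e=uv\in E'$, write $\alpha_e=\alpha(u,v)$. Let $E_0=\delta(D_0)$ and $\zeta_k=z(V_k)+\frac12w(\delta(V_k)\cap E_0)$. By (8), every non-empty $U\subseteq K$ satisfies
$$1\le N(U)\le L(U)=\tfrac12w(\delta(U)\cap E')+\zeta(U).\tag{9}$$

### 4.1 Labels and parity correction

Let $\phi_k$ be the least cost of attaching node $k$ directly to a facility. One may open $d\in V_k$ at cost $f_d$. One may also open $d\in D_0$ and double an edge $e$ between $d$ and $V_k$, at cost $f_d+2c_e$. If neither is possible, then $\phi_k=\infty$ and $\zeta_k=0$.

Form $G^+$ from $G'$ by giving each edge weight $2c_e$, and joining a new node $r$ to each $k$ with finite $\phi_k$ by an edge of weight $\phi_k$. The *label* $g_k$ is the minimum, over all $k$–$r$ paths, of the largest weight on the path. Since $g_k\le\phi_k$, equation (2) gives
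$$\sum_kg_k\zeta_k\le\Phi:=fz+\sum_{e\in E_0}c_ew_e.\tag{10}$$
Let $b_e\le t_e$ be the labels of the two ends of $e\in E'$. By definition,
$$t_e\le\max\{b_e,2c_e\}.\tag{11}$$
Put $K_s=\{k:g_k>s\}$ for $s\ge0$.

A *branching* $F$ is a spanning forest of $G'$ in which each tree is oriented towards a root. Let $Q(F)$ be its set of roots. Its *completion* is a minimum spanning tree of $G^+$ with the edges of $F$ contracted. We realize a completion by doubling its edges in $E'$ and performing the attachments for its edges at $r$. This changes no parity, and together with $R$ and $F$ it connects every node to an open facility.

**Proposition 4.1** *The completion of $F$ has weight at most $g(Q(F))$.*

**Proof:** Consider the subgraph of the contracted graph formed by the edges of weight at most $s$. The number of completion edges heavier than $s$ equals the number of its components that miss $r$. Each such component contains a root of $F$, and this root lies in $K_s$. Integrate over $s$. ■

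Write $g(e)$ for the label of the tail of an arc $e$. Call $F$ *proper* if $c_e\le g(e)$ for all its arcs.

For a proper $F$, add to $G$ a parallel *deletion copy* of each arc $e$, with cost $g(e)-c_e$. The cheaper of the two copies of $e$ costs
$$\tau_e=\min\{c_e,\,g(e)-c_e\}.$$
Let $T$ be the set of odd-degree vertices of $R+F$. A *join* is an edge set $J$ of the enlarged graph whose odd-degree vertices are exactly $T$.

Let $X$ be the set of arcs whose deletion copy lies in $J$. Then $M=R+(F\setminus X)+(J\cap E)$ has even degrees. Adding the completion of $F\setminus X$ gives a solution of cost at most
$$\Psi(F,J):=c(M)+g(Q(F\setminus X))=c(R)+c(F)+g(Q(F))+\operatorname{cost}(J).$$
Let $\Psi(F)$ be the minimum of $\Psi(F,J)$ over all joins.

We use the theorem of Edmonds and Johnson [10]. With non-negative costs, a minimum join can be found in polynomial time. Its cost is at most that of any non-negative vector with value at least 1 on every cut $\delta(S)$ with $|S\cap T|$ odd.

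**Proposition 4.2** *Let $F$ be proper, and let $B_\theta\subseteq F$ be piecewise constant in $\theta\in(0,1)$. Suppose that, once the $\theta$-classes are contracted, the undirected edges of $B_\theta$ connect the two ends of every arc of $F$. Then*
$$\Psi(F)\le c(R)+\tfrac12cw+c(F)+g(Q(F))+\int_0^1\tau(B_\theta)\,d\theta.$$

**Proof:** Put $w/2$ on $E$. On the cheaper copy of each arc $e$, add the measure of $\{\theta:e\in B_\theta\}$.

Let $|S\cap T|$ be odd and suppose that $\gamma=\frac12w(\delta(S))<1$. No required edge crosses this cut, so some arc of $F$ does. For $\theta>\gamma$, the cut splits no $\theta$-class, and hence $B_\theta$ crosses it. The vector therefore has value at least $\gamma+(1-\gamma)=1$ on the cut. ■

### 4.2 Rounding that preserves set-up costs

A *Kruskal forest* is a minimum-cost spanning forest $\bar F$ of $(K,A)$, for some edge set $A$ with
$$\{e\in E':c_e<b_e\}\subseteq A\subseteq\{e\in E':c_e\le b_e\}.$$
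Every orientation of it is proper. If $c_e<b_e$, then $\bar F$ connects the ends of $e$ by edges of cost at most $c_e$.

For $\omega\in\{1,2\}$, put $\mu_\omega(e)=\min\{\omega c_e,b_e\}+\frac12(t_e-b_e)$, and define
$$\beta_1=c(R)+\tfrac12cw+\Phi+\sum_{e\in E'}w_e\mu_1(e),\qquad\beta_2=2c(R)+\Phi+\sum_{e\in E'}w_e\mu_2(e).$$

**Proposition 4.3** *Let $F$ be any branching obtained from a Kruskal forest $\bar F$ by removing $j$ edges and orienting the rest. Then*
$$\Psi(F)\le\min\{\beta_1,\beta_2\}+j\max_kg_k\le\tfrac74cw+fz+j\max_kg_k.$$

**Proof:** For $\omega\in\{1,2\}$, consider the components $C$ of $(K,\{e\in\bar F:\omega c_e\le s\})$. Let $\mathcal U^\omega_s$ consist of the non-empty sets $C\cap K_s$.

An edge with both ends in $K_s$ and $\omega c_e\le s$ has $c_e<b_e$, so its ends lie in the same set. Thus an edge joins two different sets only if $s<\min\{\omega c_e,b_e\}$. It has exactly one end in $K_s$ only if $b_e\le s<t_e$. By (9) and (10),
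$$\int_0^\infty\sum_{U\in\mathcal U^\omega_s}L(U)\,ds\le\Phi+\sum_{e\in E'}w_e\mu_\omega(e).\tag{12}$$

*The bound $\beta_2$.* Use the join consisting of $R$ and the cheaper copy of every arc. Then
$$\Psi(F)\le2c(R)+g(Q(F))+\sum_{e\in F}\min\{2c_e,g(e)\}.$$
The last two terms equal the integral over $s$ of the number of nodes of $K_s$ that are roots or have an outgoing arc with $2c_e>s$.

By (11), no edge with $2c_e\le s$ leaves $K_s$. So this number counts the components of $\{e\in F:2c_e\le s\}$ inside $K_s$. It is at most $|\mathcal U^2_s|+j$, and it vanishes for $s\ge\max_kg_k$. Now apply $L(U)\ge1$ and (12).

*The bound $\beta_1$.* Contract the $\theta$-classes and scan the arcs of $F$ by non-decreasing $g(e)$. Put an arc into $B_\theta$ if it creates no cycle. These sets satisfy the hypothesis of Proposition 4.2. Since $\tau_e\le g(e)-c_e$, the quantity $c(F)+g(Q(F))+\tau(B_\theta)$ is at most the integral over $s$ of
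$$|\{e\in F:c_e>s\}|+|Q(F)\cap K_s|+|\{e\in B_\theta:c_e\le s<g(e)\}|.\tag{13}$$

Fix $s$. Call the components of $(K,\{e\in F:c_e\le s\})$ *pieces*. Each piece has a *top*, the node towards which its arcs point. As $F$ is proper, the first two terms of (13) count the pieces whose top lies in $K_s$.

Let $C$ be a component of $(K,\{e\in\bar F:c_e\le s\})$ that meets $K_s$. The other components contribute nothing to (13). Suppose $C$ consists of $q$ pieces, of which $q'$ have their top outside $K_s$.

Take an arc in $C$ counted by the third term. Move its head along the arcs of its piece until it first reaches $K_s$ or the top. The arcs passed have their tails outside $K_s$, so they were scanned before every arc with its tail in $K_s$. Hence their ends are connected by $\theta$-classes and by arcs of $B_\theta$ with tails outside $K_s$. It follows that the moved arcs still form a forest on the $\theta$-classes.

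The ends of the moved arcs lie in at most $n_\theta(C\cap K_s)+q'$ classes. Therefore $C$ contributes to (13) at most
$$(q-q')+\big(n_\theta(C\cap K_s)+q'-1\big)=n_\theta(C\cap K_s)+q-1.$$

The numbers $q-1$ sum to at most $j$, and (13) vanishes for $s\ge\max_kg_k$. Integrating over $\theta$ turns $n_\theta$ into $N$. The bound now follows from $N(U)\le L(U)$, (12) and Proposition 4.2.

*Averaging.* We have $\mu_1(e)+\mu_2(e)\le3c_e$. This is clear if $t_e=b_e$. Otherwise $t_e\le2c_e$ by (11), and the sum equals $\min\{c_e,b_e\}+t_e$. The sets $R$, $E'$ and $E_0$ are disjoint, and $w_e\ge1$ on $R$. Thus
$$\tfrac12(\beta_1+\beta_2)\le\tfrac14cw+\tfrac32c(R)+\tfrac32\sum_{e\in E'}c_ew_e+\Phi\le\tfrac74cw+fz.\qquad■$$

Taking $j=0$ proves Theorem 3.3(b).

### 4.3 Rounding with a smaller routing factor

We construct a second branching, guided by the values $\alpha_e$. Put
$$\psi_e(s)=\alpha_e\min\{s,c_e\}+(1-\alpha_e)\min\{s,2c_e\}.$$
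Give an arc $e$ leaving $k$ the price $\psi_e(g_k)$, and give a root $k$ the price $g_k$. Compute a branching $F$ of minimum total price, as a minimum arborescence directed towards an extra node.

An arc with $c_e>g(e)$ has price $g(e)$ and can be removed at no cost. So we may assume that $F$ is proper. Its arcs then have price $c_e+(1-\alpha_e)\tau_e$. Proposition 4.2 with $B_\theta=\{e\in F:\alpha_e<\theta\}$ shows that $\Psi(F)$ is at most $c(R)+\frac12cw$ plus the price of $F$.

By the duality theorem for arborescences [9, 12], there are numbers $\eta_U\ge0$, $\emptyset\ne U\subseteq K$, whose sum is the price of $F$ and which satisfy the following:

- For each arc, the sum of $\eta_U$ over the sets that it leaves is at most its price. Call this sum its *load*.
- For each node, $\ell_k:=\sum_{U\ni k}\eta_U\le g_k$.

Let $\pi_e\ge\sigma_e$ be the loads of the two orientations of $e$. Then
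$$\pi_e\le(2-\alpha_e)c_e,\qquad0\le\sigma_e\le\psi_e(b_e).\tag{14}$$
Since $\sum_U\eta_U\le\sum_U\eta_UL(U)$, inequalities (9) and (10) give
$$\Psi(F)\le\beta_3:=c(R)+\tfrac12cw+\Phi+\tfrac12\sum_{e\in E'}w_e(\pi_e+\sigma_e).$$

From now on, sums over edges are restricted to $e\in E'$ with $w_e>0$. Such edges have $\alpha_e>0$.

**Proposition 4.4** *The following two quantities are non-negative:*
$$Z_1=\Phi+\tfrac12\sum_ew_e\Big(t_e-\frac{b_e}{\alpha_e}\Big),\qquad Z_2=\Phi+\tfrac12\sum_ew_e\Big(\pi_e-\frac{\sigma_e}{\alpha_e}\Big).$$

**Proof:** Let $\emptyset\ne U\subseteq K$, and take a Gomory–Hu tree on the vertices of $U$. Assign each edge $e$ inside $U$ with $\alpha_e<1$ to a tree edge $i$ on the path between its ends with $w(\delta(S_i))=2\alpha_e$.

The edges assigned to $i$ belong to $\delta(S_i)$, so their total weight is at most $w(\delta(S_i))$. By (7) and (9),
$$\sum_{e\text{ inside }U}w_e\frac{1-\alpha_e}{2\alpha_e}\le N(U)-1\le L(U).$$

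For any vector $h$ with $0\le h\le g$, integrate this inequality over the sets $U=\{k:h_k>s\}$. With (10), we obtain
$$\Phi+\tfrac12\sum_{e=kl}w_e\Big(\max\{h_k,h_l\}-\frac{\min\{h_k,h_l\}}{\alpha_e}\Big)\ge0.$$
The choice $h=g$ gives $Z_1\ge0$. For $h=\ell$, the values at the ends of $e$ are $\pi_e+\xi$ and $\sigma_e+\xi$, where $\xi\ge0$ is the sum of $\eta_U$ over the sets containing both ends. As $\alpha_e\le1$, this gives $Z_2\ge0$. ■

**Proof of Theorem 3.3(c):** Return the better of the solutions of Sections 4.2 and 4.3. Its cost is at most
$$\tfrac{16}{75}\beta_1+\tfrac{43}{150}\beta_2+\tfrac12\beta_3+\tfrac1{12}Z_1+\tfrac14Z_2=\tfrac{107}{300}cw+\tfrac{193}{150}c(R)+\tfrac43\Phi+\sum_ew_e\Gamma_e,\tag{15}$$
where, omitting the index $e$,
$$\Gamma=\tfrac{16}{75}\mu_1+\tfrac{43}{150}\mu_2+\tfrac14(\pi+\sigma)+\tfrac1{24}\Big(t-\frac b\alpha\Big)+\tfrac18\Big(\pi-\frac\sigma\alpha\Big).$$

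We claim that $\Gamma_e\le\frac43c_e$. If $c_e=0$, then $t=b$ and $\pi=\sigma=0$, so $\Gamma\le0$. Otherwise, scale so that $c_e=1$.

If $t>2$, then $t=b$ by (11). Lowering both to 2 preserves (14) and does not decrease $\Gamma$. So assume $b\le t\le2$. Raising $t$ to 2 and $\pi$ to $2-\alpha$ gives
$$\Gamma-\tfrac43\le-\tfrac38\alpha+\sigma\Big(\tfrac14-\frac1{8\alpha}\Big)+\tfrac{16}{75}\min\{1,b\}+b\Big(\tfrac{43}{150}-\tfrac14-\frac1{24\alpha}\Big).$$

The region $0\le b\le2$, $0\le\sigma\le\psi(b)$ splits at $b=1$ into two polygons. On each of them the right-hand side is affine in $(b,\sigma)$. Its values at their vertices are:

| $(b,\sigma)$ | Value |
|---|---|
| $(0,0)$ | $-\frac38\alpha$ |
| $(1,0)$ | $-(3\alpha-1)^2/(24\alpha)$ |
| $(1,1)$ | $-(3\alpha-2)^2/(24\alpha)$ |
| $(2,0)$ | $\frac{43}{150}-\frac38\alpha-\frac1{12\alpha}\le\frac{43}{150}-\sqrt{1/8}$ |
| $(2,2-\alpha)$ | $\frac{547}{600}-\frac58\alpha-\frac1{3\alpha}\le\frac{547}{600}-\sqrt{5/6}$ |

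All five are non-positive. For the last one, $547^2=299209<300000$. This proves the claim.

Since $\frac{193}{150}<\frac43$, the expression (15) is at most $(\frac{107}{300}+\frac43)cw+\frac43fz=1.69\,cw+\frac43fz$. ■

## 5 Limit on the number of open facilities

We apply Section 4 with $f_d=\Lambda$ for all $d$. Because set-up costs are paid with factor 1, the term $\Lambda p$ cancels whenever a completion makes exactly $p$ attachments. We reach such a completion by a sequence of small changes.

**Proof of Theorem 3.3(d):** Let $n=|K|$ and $0\le\Lambda\le2\Delta$. We have $\phi_k=\Lambda+\phi^0_k$, where each finite $\phi^0_k$ is at most $2\Delta$. Each label is therefore at most $4\Delta$, and is a non-decreasing 1-Lipschitz function of $\Lambda$.

Break all ties by a fixed order of the edges, with the edges at $r$ last. Inserting, deleting or reweighting one edge then changes a minimum spanning forest by at most one exchange. Contraction is a reweighting to $-1$.

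Define the *count* of a completion as its number of edges at $r$. This bounds the number of facilities opened. The count changes by at most one when one edge is added to or removed from the contracted forest, or when one weight changes. At $\Lambda=2\Delta$ the count is 1.

*Step 1: a sequence of branchings.* Let $0=\Lambda_0<\dots<\Lambda_m=2\Delta$ consist of the multiples of $\Delta/n$ and the numbers $c_e-\phi^0_l$ that lie in $[0,2\Delta]$. Let $A_i$ be the set of edges with $c_e\le b_e$ at $\Lambda_i$. These sets increase with $i$.

The condition $g_k\ge c_e$ says that $\Lambda+\phi^0_l\ge c_e$ for all nodes $l$ reachable from $k$ in $G'$ by edges of weight below $c_e$. Hence an edge of $A_{i+1}\setminus A_i$ first satisfies $c_e\le b_e$ exactly at $\Lambda_{i+1}$, and it does so with equality. Every set between $A_i$ and $A_{i+1}$ therefore defines a Kruskal forest at $\Lambda_{i+1}$.

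Start at $\Lambda_0$ with an oriented minimum spanning forest of $A_0$. To pass from $i$ to $i+1$, raise $\Lambda$ and then insert the new edges one at a time. When a new edge enters the forest, proceed as follows:

1. Delete the arc that it replaces, if there is one.
2. Move a root to an end of the new edge, reversing one arc at a time.
3. Add the new edge as an arc leaving this root.

This produces polynomially many pairs $(\Lambda,F)$. Consecutive pairs differ by an increase of $\Lambda$ of at most $\Delta/n$, or by the deletion, reversal or addition of one arc. Each $F$ is a Kruskal forest with at most one edge removed. Since $z(D)\le p$, Proposition 4.3 gives
$$\Psi_\Lambda(F)\le\tfrac74cw+\Lambda p+4\Delta.\tag{16}$$

For each pair, compute a minimum join and the associated completion. If the first count is at most $p$, we are done, since $\Lambda_0=0$. The last count is 1. So otherwise there are consecutive pairs $(\Lambda',F')$ and $(\Lambda'',F'')$, with minimum joins $J'$ and $J''$, whose counts are respectively above $p$ and at most $p$.

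We connect their solutions by a sequence of candidate solutions whose counts change by at most one at each step. Costs are evaluated at $\Lambda''$, with a charge $\Lambda''$ for each attachment.

*Step 2: transferring the join.* Suppose first that the pairs differ in $\Lambda$, and put $J=J'$. There are at most $n$ roots, so $\Psi$ increases by at most $\Delta$. Raise the weights of the edges at $r$ one at a time, and take each intermediate completion as a candidate. At $\Lambda''$, each of these is within $\Delta$ of the minimum weight. By (16), these candidates cost at most $\frac74cw+\Lambda''p+6\Delta$.

Suppose instead that the pairs differ in one arc $e$. Remove its deletion copy from $J'$, if present. If parity requires it, take the symmetric difference with a shortest path between the ends of $e$. This gives a join $J$ for $F''$, whose solution is the next candidate.

The forest of retained arcs changes in at most one edge and gains at most one root. The edge, the path and the root add at most $\Delta+\Delta+4\Delta$ to $\Psi$. In both cases, therefore,
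$$\Psi_{\Lambda''}(F'',J)\le\tfrac74cw+\Lambda''p+10\Delta.\tag{17}$$

*Step 3: passing from $J$ to $J''$.* Decompose $J\triangle J''$ into edge-disjoint cycles. Since $J''$ is a minimum join, switching any one of these cycles in $J$ has non-positive total cost change.

Switch the cycles one after another, and switch each cycle edge by edge in cyclic order. Start a cycle immediately after a position where its partial sum of cost changes is largest. All partial sums from that starting point are then non-positive.

Every intermediate edge set thus costs at most as much as $J$, and has wrong parity at no more than two vertices. Repair these two by a shortest path, and complete the retained arcs as in Section 4.1. By (17), this candidate costs at most $\frac74cw+\Lambda''p+11\Delta$. Each switch changes the retained arcs in at most one edge, so it changes the count by at most one.

The counts start above $p$ and end at most $p$. Hence some candidate has count exactly $p$. Subtracting its charge $\Lambda''p$ leaves a routing cost of at most $\frac74cw+11\Delta$. ■

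**Proposition 5.1** *Consider any linear relaxation that contains all normal solutions, intersected with $z(D)\le p$. For every fixed $\rho<2$, a guarantee $\rho\,cw+a$ against this relaxation requires $a=\Omega(\Delta)$.*

**Proof:** Take a unit-cost cycle of even length $m\ge4$. Give each vertex a potential facility and a required pendant edge of cost zero. Let $p=m/2$, so that $\Delta=m/2$.

A solution either traverses every cycle edge an odd number of times or doubles at least $m-p$ of them. The optimum is therefore $m$.

Give weight $(m-p)/(m-1)$ to the full cycle with one facility. Give the remaining weight to the solution of cost zero with $m$ facilities. This point has $z(D)=p$ and costs $m^2/(2m-2)$. Hence $a\ge(2-\rho-o(1))\Delta$. ■

## 6 Conclusions

We have given an exact two-index formulation for the MC-LARP and the MC-$p$-LARP that imposes condition O5 without auxiliary variables. Its relaxation can be rounded with factor $7/4$ on routing costs and no loss on set-up costs. This allows the limit on the number of facilities to be met at an additive cost of $11\Delta$. For the MC-LARP, the integrality gap is at most $1.69$.

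We do not know the exact gap for the MC-LARP, or whether (5) can be separated in polynomial time over all sets $U$. We have not obtained a purely multiplicative constant below 2 for the MC-$p$-LARP. By Proposition 5.1, a relaxation achieving this needs further inequalities that depend on $p$. The route-counting inequalities have not yet been tested within branch-and-cut.

## References

[1] H.-C. An, R. Kleinberg, and D. B. Shmoys. Improving Christofides' algorithm for the s-t path TSP. *Journal of the ACM*, 62, 2015.

[2] F. Barahona and M. Grötschel. On the cycle polytope of a binary matroid. *Journal of Combinatorial Theory B*, 40, 1986.

[3] E. Benavent and A. Martínez. Multi-depot multiple TSP: a polyhedral study and computational results. *Annals of Operations Research*, 207, 2013.

[4] A. Berger, V. Bonifaci, F. Grandoni, and G. Schäfer. Budgeted matching and budgeted matroid intersection via the gasoline puzzle. *Mathematical Programming*, 128, 2011.

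[5] T. Carnes and D. B. Shmoys. Primal-dual schema and Lagrangian relaxation for the k-location-routing problem. *APPROX*, 2011.

[6] S. Chopra and M. R. Rao. The partition problem. *Mathematical Programming*, 59, 1993.

[7] N. Dahlmeier, R. Luqué, P. Pabst, and L. Vargas Koch. Approximation algorithms for graphic multi-depot TSP and graphic multi-path TSP. arXiv:2610.16893, 2026.

[8] M. Deppert, M. Kaul, and M. Mnich. A (3/2+ε)-approximation for multiple TSP with a variable number of depots. *ESA*, 2023.

[9] J. Edmonds. Optimum branchings. *Journal of Research of the National Bureau of Standards*, 71B, 1967.

[10] J. Edmonds and E. L. Johnson. Matching, Euler tours and the Chinese postman. *Mathematical Programming*, 5, 1973.

[11] E. Fernández, G. Laporte, and J. Rodríguez-Pereira. Exact solution of several families of location-arc routing problems. *Transportation Science*, 53, 2019.

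[12] D. R. Fulkerson. Packing rooted directed cuts in a weighted directed graph. *Mathematical Programming*, 6, 1974.

[13] G. Ghiani and G. Laporte. Eulerian location problems. *Networks*, 34, 1999.

[14] M. X. Goemans and D. P. Williamson. A general approximation technique for constrained forest problems. *SIAM Journal on Computing*, 24, 1995.

[15] R. E. Gomory and T. C. Hu. Multi-terminal network flows. *Journal of the SIAM*, 9, 1961.

[16] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[17] T. Mömke and O. Svensson. Removing and adding edges for the traveling salesman problem. *Journal of the ACM*, 63, 2016.

[18] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[19] A. Sebő and A. van Zuylen. The salesman's improved paths through forests. *Journal of the ACM*, 66, 2019.

[20] L. A. Wolsey. Heuristic analysis, linear programming and branch and bound. *Mathematical Programming Study*, 13, 1980.

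[21] Z. Xu and B. Rodrigues. A 3/2-approximation algorithm for the multiple TSP with a fixed number of depots. *INFORMS Journal on Computing*, 27, 2015.

[22] Z. Xu and B. Rodrigues. An extension of the Christofides heuristic for the generalized multiple depot multiple traveling salesmen problem. *European Journal of Operational Research*, 257, 2017.

[23] J. Zhao, Y. Liu, and M. Xiao. A $(1+1/\sqrt2)$-approximation for the multiple-depot traveling salesman problem. arXiv:2609.19537, 2026.
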